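# THE MINIMAX RISK OF DENSITY FUNCTIONALS WITH ARBITRARY INTEGRANDS AT REGULAR LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta=\int\phi(f(x))dx$ from a sample with compactly supported density $f$ on $\mathbb R^d$. The density has known Hölder smoothness $s>1$, and its gradient is bounded away from zero wherever its value lies in a given interval of positive levels. The function $\phi$ is any integrable function with compact support in that interval. For every such $\phi$ we give an explicit formula for the minimax risk, valid up to logarithmic factors in the risk and in the sample size. For the volume of a regular level set the minimax exponent is $\min\{s/(2s+1),\,(4s-2)/(4s+d+1),\,s^2/(2s+d)\}$.

*Key words and phrases:* Density functionals, level sets, minimax risk, moment matching, non-smooth functionals.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent random vectors in $\mathbb R^d$ with a common unknown density $f$, and that we want to know

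$$\theta=\int\phi(f(x))dx \tag{1.1}$$

for a given function $\phi$. Fix $s>1$ and a bounded open interval $J$ with $\inf J>0$. We assume that $\phi$ is integrable, is not almost everywhere zero, and vanishes outside a compact interval $I\subset J$. It may be discontinuous or unbounded. The density belongs to the class $\mathcal F$ defined by

$$\operatorname{supp}f\subset[-L,L]^d,\qquad \|f\|_{C^s}\le L,\qquad |\nabla f(x)|\ge 1/L\ \text{ whenever } f(x)\in J. \tag{1.2}$$

With $r=\lceil s\rceil$, the $C^s$-norm controls the derivatives of order at most $r-1$ and the $(s-r+1)$-Hölder constants of those of order $r-1$. Both $s$ and $L$ are known, and $L$ exceeds a constant $L_0(s,d,J)$. We study the minimax risk

$$R_n(\phi)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\big(E_f(\hat\theta-\theta)^2\big)^{1/2}.$$

For $d=1$ and $\phi$ with a bounded second derivative, Grübel (1994) proved asymptotic normality of histogram and kernel plug-in estimators under Lipschitz-type conditions on $f$. He left open how far such assumptions are needed, and remarked that local irregularities of $\phi$ would be 'invisible through the data'. If $f$ may have flat parts, there is a simple reason for this. Moving a plateau across a jump of $\phi$ changes $\theta$ by a fixed amount, while the law of the sample hardly changes. The gradient condition in (1.2), which says that the levels in $J$ are regular, removes this obstacle. We ask how much of an arbitrary $\phi$ can then be seen.

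For smooth nonlinear $\phi$ the classical rate is $n^{-1/2}+n^{-4s/(4s+d)}$; see Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Norms and entropy over full smoothness balls are treated by Lepski *et al.* (1999) and Han *et al.* (2020a, 2020b), and general additive functionals of a normal mean by Collier and Comminges (2019). There the rates are governed by uniform polynomial approximation of the integrand. Conditions that exclude flat parts are customary in level set estimation (Polonik (1995), Tsybakov (1997)). The closest work under such conditions concerns particular functionals. Qiao (2021) estimates integrals over level surfaces, and Chen and Gao (2025) obtain the rate $n^{-s/(2s+1)}$ for integrals over upper level sets of a sufficiently smooth regression function. We know of no earlier matching bounds under (1.2) for general $\phi$, or for level set volumes over the whole range $s>1$.

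We define an explicit quantity $\Lambda_n(\phi)$ in terms of the dyadic Fourier blocks of $\phi$; see (2.3). For every $d$, every $s>1$ and every $\phi$ as above we show that

$$(\log n)^{-A}\,\Lambda_{n(\log n)^A}(\phi)\ \le\ R_n(\phi)\ \le\ (\log n)^{A}\,\Lambda_{n/(\log n)^A}(\phi) \tag{1.3}$$

for all large $n$, where $A=A(s,d)$ (Theorems 2.1 and 2.2). Theorem 2.3 evaluates the formula for a two-parameter family of singularities. For the volume of $\{f>u_0\}$ with $u_0\in J$, the risk is $n^{-e}$ up to logarithmic factors, where

$$e=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+d+1},\ \frac{s^2}{2s+d}\Big\}. \tag{1.4}$$

Finally, $\Lambda_n$ has a linear part that does not involve the dimension. This part gives the risk for all $\phi$, up to logarithmic factors, if and only if $s\ge\max\{1+d/4,\,(1+\sqrt{1+2d})/2\}$ (Theorem 2.4).

Section 2 contains the theorems and their proofs. Section 3 comments on their meaning and limitations.

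## 2. Main results

We identify $J$ with a circle, so that functions on $J$ are periodic. Their norms $\|\cdot\|_p$ and their integrals refer to Lebesgue measure normalized to total mass one. In (1.1), however, $\phi$ remains zero outside $J$.

Fix an even $C^\infty$-function $W$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $j\ge0$ we always write $\omega=2^j$, and we put

$$\phi_j(u)=\sum_{m\in\mathbb Z}\big(W(m/\omega)-W(2m/\omega)\big)\hat\phi(m)\exp(2\pi imu/|J|),$$

where $\hat\phi(m)$ are the Fourier coefficients of $\phi$. Then $\phi=\hat\phi(0)+\sum_j\phi_j$ in $L^1$, and $\phi_j$ is the convolution of $\phi$ with an even kernel whose $L^1$-norm is bounded in $j$. For $\alpha,\beta>0$ let

$$\|T\|_{\alpha,\beta}=\sup\Big\{\int Tv:\|v\|_\infty\le\alpha,\ \|v\|_2\le\beta\Big\}=\inf_{T=T_1+T_2}\big(\alpha\|T_1\|_1+\beta\|T_2\|_2\big). \tag{2.1}$$

The equality is the usual duality between $L^1+L^2$ and $L^\infty\cap L^2$. For an integer $k\ge0$ and $0<h\le\omega^{-1/s}$ define

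$$\alpha=(\omega h^s)^k\min(h,1/\omega)^s,\qquad \beta_n=\frac1{\sqrt n}\Big(\frac{\omega^2}{nh^d}\Big)^{k/2}, \tag{2.2}$$

and let

$$\Lambda_n(\phi)=\sup_{j,k,h}\ \omega\|\phi_j\|_{\alpha,\beta_n},\qquad \Lambda_n^0(\phi)=\sup_j\ \omega\|\phi_j\|_{\omega^{-s},\,n^{-1/2}}. \tag{2.3}$$

These quantities are defined for real $n\ge1$ and are nonincreasing in $n$. The second is the supremum of the terms with $k=0$. We always have $\alpha\le\omega^{-s}$ and $\|v\|_2\le\|v\|_\infty$. Hence

$$\omega\|\phi_j\|_{\alpha,\beta}\le\Lambda_n^0(\phi)\qquad\text{if }\min(\alpha,\beta)\le n^{-1/2}. \tag{2.4}$$

To interpret the definition, let $V(u)$ be the volume of $\{f>u\}$. Formally, $\theta$ is the integral of $\phi'V$, a linear functional of $V$. The quantity $\Lambda^0_n$ is a blockwise version of the modulus of continuity that would govern this functional if $V$ were observed in white noise (Donoho and Liu (1991)). The terms with $k\ge1$ describe further changes of $V$. These are hidden by coupling an oscillation of frequency $\omega$ to the $k$-th moment of bumps of width $h$.

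The positive constants $c,C$ below may depend on $s,d,L,J$ and $\phi$, but never on $n,j,k,h$ or $f$. We write $\ell=\log n$. Since some $\phi_j$ is nonzero, $\Lambda_n(\phi)\ge cn^{-1/2}$.

Let $\mathcal T_j$ be the space of real trigonometric polynomials with frequencies $\omega/4\le|m|\le4\omega$. Bernstein's inequality and its converse give

$$c\omega\|T\|_p\le\|T'\|_p\le C\omega\|T\|_p,\qquad T\in\mathcal T_j,\quad 1\le p\le\infty. \tag{2.5}$$

The multiplier $W(m/(2\omega))-W(4m/\omega)$ defines a symmetric operator $P_j$ with values in $\mathcal T_j$, bounded on every $L^p$ uniformly in $j$. It fixes each polynomial with frequencies $\omega/2\le|m|\le2\omega$, and in particular $\phi_j$. For such polynomials we may therefore require $T_1,T_2\in\mathcal T_j$ in (2.1), at the cost of a constant factor.

Our estimator uses unbiased estimates of the terms of a Taylor expansion about a pilot. The idea of keeping only selected combinations of resolution levels comes from Kerkyacharian and Picard (1996) and Robins *et al.* (2008). Here the order grows with $n$, and the selection also depends on the frequency and size of the components of $\phi$.

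**THEOREM 2.1.** *Under the assumptions of Section 1 there is an $A=A(s,d)$ such that, for all large $n$,*

$$R_n(\phi)\le \ell^A\Lambda_{n/\ell^A}(\phi).$$

PROOF. The gradients of the members of $\mathcal F$ are equicontinuous. We can thus cover $[-L,L]^d$ by finitely many fixed open cubes such that, on each cube meeting $\{f\in J\}$, some partial derivative of $f$ has modulus at least $c$ throughout. Substituting $u=f(x)$ in that direction gives, for periodic $T$,

$$\int_{\{f\in J\}}|T(f(x))|^pdx\le C\|T\|_p^p,\qquad p=1,2. \tag{2.6}$$

In particular, $\theta$ is well defined and $|\theta|\le C$.

Suppose that $w$ has support in $\{f\in J\}$ and bounded derivatives up to order $r$. The same substitution, with a partition of unity, gives $\int wT(f)dx=\int Tv$, where $v$ has support in $J$ and bounded $C^{s-1}$-norm. Indeed, the local inverses of $f$ have bounded $C^s$-norm, and the Jacobian costs one derivative. By Jackson's theorem, $v$ is uniformly within $C\omega^{1-s}$ of a trigonometric polynomial of degree less than $\omega/4$. This polynomial is orthogonal to $\phi_j$, so

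$$\Big|\int w\,\phi_j(f)dx\Big|\le C\omega^{1-s}\|\phi_j\|_1. \tag{2.7}$$

We next construct the pilot. Put

$$q=\lceil\ell\rceil,\qquad N=n/\ell^3,\qquad h_i=2^{-i}N^{-1/(2s+d)},\qquad \delta=h_0^s.$$

Split the sample into groups $0,\dots,q$ of size $\lfloor n/(q+1)\rfloor$. Let $K$ be a smooth, compactly supported kernel with integral one whose moments of orders $1,\dots,r$ vanish, and let $K_h=h^{-d}K(\cdot/h)$. Let $\hat f$ be the kernel estimator with bandwidth $h_0$ computed from group $0$. Then $f-\hat f=\sum_{i\ge0}g_i$, where

$$g_0=K_{h_0}*f-\hat f,\qquad g_i=(K_{h_i}-K_{h_{i-1}})*f\quad(i\ge1).$$

We have

$$\sup_x|\partial^\gamma g_i(x)|\le Ch_i^{s-|\gamma|},\qquad|\gamma|\le r+1. \tag{2.8}$$

For $i\ge1$ this follows from Taylor's formula. For $i=0$, Bernstein's exponential inequality bounds the probability of failure at a fixed $x$ by $2\exp(-c\ell^2)$. A grid of polynomial size then shows that (2.8) holds outside an event of probability $O(n^{-2})$. We truncate the final estimator at the known bound for $|\theta|$, so this event contributes $O(1/n)$ to the risk. From now on we condition on group $0$ and assume (2.8).

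It follows that $|\hat f-f|\le C\delta$, that $\nabla\hat f-\nabla f\to0$ uniformly, and that $|\partial^\gamma\hat f|\le Ch_0^{1-|\gamma|}$ for $1\le|\gamma|\le r+1$. In particular, (2.6) remains true with $T(\hat f)$ in place of $T(f)$.

Choose $\zeta\in C_c^\infty(J)$ equal to one near $I$, and put $w=\zeta(K_\tau*\hat f)$ with a small fixed $\tau>0$. Then $w$ has bounded derivatives, has support in $\{f\in J\}$, and equals one on $\{f\in I\}$. Consequently

$$\theta=\hat\phi(0)\int w\,dx+\sum_{j\ge0}\theta_j,\qquad\theta_j=\int w\,\phi_j(f)dx.$$

The first term is known. Let $M=C_1\ell$, where $C_1$ is a sufficiently large constant, and put $N'=NM^{-2-d/s}$.

If $\omega M\delta>1$, we estimate $\theta_j$ by zero. For $h=\omega^{-1/s}$ we then have $\alpha=\omega^{-s}$ and $\omega^2/(N'h^d)>1$. Letting $k\to\infty$ in (2.3) gives $\omega^{1-s}\|\phi_j\|_1\le\Lambda_{N'}(\phi)$. We use this bound for $\omega\le n^{1/(s-1)}$, and $\|\phi_j\|_1\le C$ for larger $\omega$. By (2.7), the total error from these blocks is at most $C\ell\Lambda_{N'}(\phi)+C/n$.

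Now let $\omega M\delta\le1$, so that $\omega\le\sqrt n$. Put $i_*=\lceil2\log_2n\rceil$ and $g=\sum_{i\le i_*}g_i$. Since $\|\phi_j'\|_\infty\le C\omega^2$, replacing $f$ by $\hat f+g$ changes $\theta_j$ by $O(1/n)$. Expand $\phi_j(\hat f+g)$ about $\hat f$ up to order $q$. By (2.5), the remainder is at most $C\omega(C\omega\delta)^{q+1}/(q+1)!=O(1/n)$. The term of order zero is known. For $0\le k<q$, the term of order $k+1$ is $1/(k+1)!$ times a sum of $(i_*+1)^{k+1}$ integrals $S(\phi_j)$, where

$$S(T)=\int w\,T^{(k+1)}(\hat f)\prod_{l=1}^{k+1}g_{i_l}\,dx.$$

Fix one of them and order its indices so that $i_1\le\dots\le i_{k+1}$. Let $h$ be the geometric mean of $h_{i_1},\dots,h_{i_k}$; if $k=0$, take $h=1/\omega$. Use (2.2) with these $k$ and $h$.

We first bound the size of $S(T)$ for $T\in\mathcal T_j$. Write $\underline h=h_{i_{k+1}}$ and $G=w\prod_lg_{i_l}$. By (2.8),

$$|\partial^\gamma G|\le C^{k+1}h^{ks}\underline h^{\,s-|\gamma|},\qquad|\gamma|\le r.$$

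On the support of $w$, the field $Z=\nabla\hat f/|\nabla\hat f|^2$ satisfies $|\partial^\gamma Z|\le C\underline h^{-|\gamma|}$ for $|\gamma|\le r$. For $U\in\mathcal T_j$,

$$\int U'(\hat f)G\,dx=-\int U(\hat f)\operatorname{div}(ZG)\,dx.$$

Each member of $\mathcal T_j$ has a primitive in $\mathcal T_j$. We apply this identity $r$ times if $\omega\underline h>1$, and not at all otherwise. With (2.5), (2.6) and $r\ge s$ we obtain

$$|S(T)|\le(C\omega)^{k+1}h^{ks}\underline h^{\,s}\min\{1,(\omega\underline h)^{-r}\}\|T\|_1\le C^{k+1}\omega\alpha\|T\|_1. \tag{2.9}$$

An unbiased estimator $\hat S(T)$ is obtained by replacing $f$, in the definition of $g_{i_l}$, by the empirical measure of group $l$. The covariance function $\Gamma_l$ of the resulting estimator of $g_{i_l}$ satisfies

$$|\Gamma_l(x,y)|\le CN^{-1}\big(1+h_{i_l}^{-d}1\{|x-y|\le Ch_{i_l}\}\big).$$

Put $a_l(x,y)=g_{i_l}(x)g_{i_l}(y)$ and $\Psi=wT^{(k+1)}(\hat f)$. Independence of the groups and a telescoping sum give

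$$\operatorname{var}\hat S(T)=\sum_{l=1}^{k+1}\iint\Psi(x)\Psi(y)\,\Gamma_l\prod_{l'<l}(a_{l'}+\Gamma_{l'})\prod_{l'>l}a_{l'}\ dx\,dy.$$

We have $|a_{l'}|\le C\delta^2\le C/(Nh_i^d)$ for every $i\ge0$. The two products together are therefore bounded by $C^k(Nh^d)^{-k}$. Since $\Psi$ has bounded support, $\iint|\Psi(x)\Psi(y)\Gamma_l|\le CN^{-1}\int\Psi^2$. Another use of (2.5) and (2.6) yields

$$(\operatorname{var}\hat S(T))^{1/2}\le C^{k+1}\omega\beta_N\|T\|_2. \tag{2.10}$$

Choose a decomposition $\phi_j=T_1+T_2$ in $\mathcal T_j$ that attains $\|\phi_j\|_{\alpha,\beta_N}$ up to a constant, and estimate $S(\phi_j)$ by $\hat S(T_2)$. By (2.9) and (2.10), the root mean squared error is at most $C^{k+1}\omega\|\phi_j\|_{\alpha,\beta_N}$. By Minkowski's inequality and the choice of $M$, all integrals of order $k+1$ together contribute at most

$$M\max_h\ \omega\|\phi_j\|_{M^k\alpha,\,M^k\beta_N},$$

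where the maximum is over the values of $h$ that occur.

For $k\ge1$, replacing $(h,N)$ by $(M^{1/s}h,N')$ multiplies both quantities in (2.2) by at least $M^k$. The new width is allowed in (2.3), because $\omega Mh^s\le\omega M\delta\le1$. So the last display is at most $M\Lambda_{N'}(\phi)$, and this is also true for $k=0$. Summing over the $O(\ell^2)$ pairs $(j,k)$ gives

$$R_n(\phi)\le C\ell^3\Lambda_{N'}(\phi)+C\ell/n.$$

The last term is negligible compared with $\Lambda_{N'}(\phi)$. □

The next theorem shows that none of the terms in (2.3) is an artefact of this estimator. Its proof uses priors with matching moments, as in Lepski *et al.* (1999), and couples two perturbations within each cell, a device related to Robins *et al.* (2009). To handle an arbitrary $\phi$ we average over translates of the priors, which isolates a single block $\phi_j$.

**THEOREM 2.2.** *Under the assumptions of Section 1 there is an $A=A(s,d)$ such that, for all large $n$,*

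$$R_n(\phi)\ge\ell^{-A}\Lambda_{n\ell^A}(\phi).$$

PROOF. Let $R^*$ be the minimax risk when a Poisson process with intensity $2nf$ is observed. Since $\theta$ is bounded, $R^*\le R_n(\phi)+Ce^{-cn}$. It is therefore enough to bound $R^*$ from below.

We claim that there are constants $\lambda,h_*\in(0,1)$ with the following property. Let $h\le h_*$, and let $\nu$ be a signed measure of total variation one on $[-\lambda h^s,\lambda h^s]$. Assume that one of the following holds:

(a) $k=0$ and $\nu$ is the unit mass at $0$;

(b) $k\ge1$, $nh^{2s+d}\le1$, and $\nu$ annihilates all polynomials of degree less than $k$.

Put

$$T(u)=\int\phi_j(u+y)\nu(dy),\qquad\alpha'=\min(h,1/\omega)^s,\qquad\beta'=n^{-1/2}(nh^{2s+d})^{-k/2}.$$

Then

$$\omega\|T\|_{\alpha',\beta'}\le CR^*. \tag{2.11}$$

Until $\lambda$ is fixed, the constants in the proof of this claim do not depend on $\lambda$.

Choose a compactly supported $C^\infty$-density $f_0$ with three properties. Its gradient does not vanish on $\{f_0\in\bar J\}$. On some box $B$ it is an affine function of $x_1$ with range $\bar J$. On a translate $B+z_0$ it is constant and larger than $\sup J$. To obtain such a density, take a smooth convex body with a flat piece of boundary, use a suitable nondecreasing function of the distance to its complement, and dilate to get mass one. Let $L_0$ be so large that $f_0$ satisfies (1.2) with $L_0/2$. Let $B_0$ be a closed box in the interior of $B$ such that $f_0(B_0)$ contains $I$ in its interior.

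Let $v$ attain the supremum defining $\|T\|_{\alpha',\beta'}$, and define $\rho\in\mathcal T_j$ by $\rho'=-\lambda\omega P_jv$. Then

$$\int T'\rho=\lambda\omega\|T\|_{\alpha',\beta'},\qquad\|\rho\|_\infty\le C\lambda\alpha',\qquad\|\rho\|_2\le C\lambda\beta'. \tag{2.12}$$

Take nonzero functions $\chi_0,\chi_1\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, where $\chi_0=1$ on the support of $\chi_1$. Fix a shift $t\in\mathbb R$ and an offset $\tau\in[0,h)^d$. Consider the cubes $Q=y+[0,h]^d$ with $y\in(\tau+h\mathbb Z^d)\cap B_0$; they lie in $B$ if $h_*$ is small. On $Q$ put

$$G_Q(x)=\chi_0\Big(\frac{x-y}h\Big),\qquad H_Q(x)=\rho(f_0(x)-t)\,\chi_1\Big(\frac{x-y}h\Big).$$

Extend each function to $Q+z_0$ by its negative translate, and by zero elsewhere. Both then have integral zero. Let the $\xi_Q$ be independent with law $|\nu|$, and let $\eta_Q=(d\nu/d|\nu|)(\xi_Q)\in\{-1,1\}$. Our two priors are the laws of

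$$f^\pm=f_0+\sum_Q(\xi_QG_Q\pm\eta_QH_Q).$$

By (2.5) and (2.12), $\|f^\pm-f_0\|_{C^s}\le C\lambda$. So $f^\pm\in\mathcal F$ for small $\lambda$, and the box $B+z_0$ contributes nothing to $\theta$.

We first show that the two mixture laws of the data are close. In case (a) the priors are point masses, and the squared Hellinger distance is at most $Cn\|\rho\|_2^2\le C\lambda^2$.

In case (b) the restrictions of the process to the sets $Q\cup(Q+z_0)$ are independent. Fix one of these sets and drop the index $Q$. Let $\tilde f=\exp(E\log f)$, where $E$ refers to the average of the two priors, and take the Poisson law with intensity $2n\tilde f$ as reference measure. Let $p^\pm$ be the densities of the two mixtures. Since $0\le Ef-\tilde f\le C\lambda^2h^{2s}$, Jensen's inequality gives

$$\tfrac12(p^++p^-)\ge\exp\Big(-2n\int(Ef-\tilde f)\Big)\ge\tfrac12 .$$

The squared Hellinger distance is thus at most $\int(p^+-p^-)^2$.

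The likelihood ratios belonging to two densities $f_1,f_2$ have inner product $\exp(2n\langle f_1-\tilde f,f_2-\tilde f\rangle)$, where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(dx/\tilde f)$. Put $U=f_0-\tilde f+\xi G$. Expanding the exponential, and using the norms of this space and its tensor powers, we find

$$\int(p^+-p^-)^2=\sum_{m\ge1}\frac{(2n)^m}{m!}\Big\|E\big[(U+\eta H)^{\otimes m}-(U-\eta H)^{\otimes m}\big]\Big\|^2.$$

Only tensor products with an odd number of factors $H$ remain, and each carries the factor $\eta$. Since $E\eta\xi^i=0$ for $i<k$, the terms with $m\le k$ vanish. Also $\|U\|^2,\|H\|^2\le C\lambda^2h^{2s+d}$, so the squared norm in the $m$-th term is at most $4^m\|H\|^2(C\lambda^2h^{2s+d})^{m-1}$. For small $\lambda$ the series is therefore at most $Cn\|H\|^2(nh^{2s+d})^k$.

Summing over $Q$ bounds the squared Hellinger distance between the full mixtures by

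$$Cn\|\rho\|_2^2(nh^{2s+d})^k\le C\lambda^2.$$

In both cases we may thus assume that their total variation distance is at most $1/2$.

Next we show that the variance of $\theta$ under either prior is at most $C(R^*)^2$. Only case (b) needs an argument. Up to an additive constant, $\theta$ is the sum of the independent variables $\theta_Q(\xi_Q)=\int_Q\phi(f^\pm)dx$, and these are also independent given the data. Let $p_\xi$ be the density of the data in $Q\cup(Q+z_0)$, let $\bar p=Ep_\xi$, and let $\xi'$ be an independent copy of $\xi$. Then

$$E\operatorname{var}(\theta_Q\mid\text{data})=\frac12E\Big[(\theta_Q(\xi)-\theta_Q(\xi'))^2\int\frac{p_\xi p_{\xi'}}{\bar p}\Big].$$

By the Cauchy–Schwarz inequality, the inner integral is at least

$$\Big(\int\sqrt{p_\xi p_{\xi'}}\Big)^2\ge\exp(-Cnh^{2s+d})\ge c.$$

The Bayes risk is therefore at least $c\operatorname{var}\theta$, which proves the variance bound.

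It follows that a nearly minimax estimator lies, under each mixture, within $CR^*$ of the corresponding prior mean of $\theta$ in the $L^2$-sense. As the mixtures have total variation distance at most $1/2$, the difference $D(t,\tau)$ of the prior means satisfies

$$|D(t,\tau)|\le CR^*\qquad\text{for all }t,\tau. \tag{2.13}$$

To compute $D$, put $\psi(u)=\int\phi(u+y)\nu(dy)$. On $Q$ we have $G_Q=1$ wherever $H_Q\neq0$. Hence

$$D(t,\tau)=\sum_Q\int_Q\big[\psi(f_0+H_Q)-\psi(f_0-H_Q)\big]dx.$$

Averaging over $\tau$ turns the sum of integrals into an integral over $y\in B_0$ and $z\in[0,1]^d$, with $x=y+hz$. For fixed $z$, the value $f_0(y+hz)$ is uniformly distributed on an interval of fixed length. If $\lambda$ and $h_*$ are small, this interval contains all levels at which the integrand can be nonzero. We may therefore integrate over the whole circle. After a shift of the variable, the average of $D(t,\tau)$ is a fixed positive multiple of

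$$\int_{[0,1]^d}\int_J\big[\psi(u+t+\rho(u)\chi_1(z))-\psi(u+t-\rho(u)\chi_1(z))\big]du\,dz.$$

Integrate this in $t$ against the kernel that maps $\phi$ to $\phi_j$. That kernel maps $\psi$ to $T$ and has bounded $L^1$-norm, so (2.13) gives

$$\Big|\iint\big[T(u+\rho(u)\chi_1(z))-T(u-\rho(u)\chi_1(z))\big]du\,dz\Big|\le CR^*. \tag{2.14}$$

By (2.12), the linear term in the Taylor expansion of the left side is $2(\int\chi_1)\lambda\omega\|T\|_{\alpha',\beta'}$. Since $\|\rho\|_\infty\le1/\omega$, the remainder is at most $\int\rho^2T^*$, where

$$T^*(u)=\sup_{|y|\le1/\omega}|T''(u+y)|\le\int_{-1/\omega}^{1/\omega}\big(\omega|T''|+|T'''|\big)(u+y)\,dy.$$

The operation $T\mapsto T^*$ is subadditive, and by (2.5) it has norm at most $C\omega^2$ on $\mathcal T_j$, in both $L^1$ and $L^2$. Splitting $T$ as in (2.1), and using $\omega\alpha'\le1$, we obtain

$$\int\rho^2T^*\le C\lambda^2\alpha'\omega^2\|T\|_{\alpha',\beta'}\le C\lambda^2\omega\|T\|_{\alpha',\beta'}.$$

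For a sufficiently small fixed $\lambda$ the linear term dominates, and (2.11) follows.

It remains to choose $\nu$. Case (a) with $h=h_*/\omega$ gives

$$\Lambda_n^0(\phi)\le CR^*. \tag{2.15}$$

Now put $\delta=n^{-s/(2s+d)}$, $A=6(2s+d)/s$ and $N=n\ell^A$. We bound each term of $\Lambda_N(\phi)$.

Suppose first that $\omega\delta\ge\ell^4$. Take $h=(4n)^{-1/(2s+d)}$, $k=\lceil\log_2n\rceil$ and $a=\lambda h^s$. Then $\alpha'=\omega^{-s}$ and $\beta'\ge1$. With the Legendre polynomials $\mathsf P_i$, let

$$\kappa(y)=\sum_{i<k}(i+\tfrac12)\mathsf P_i(0)\mathsf P_i(y)1_{[-1,1]}(y).$$

Integration against $\kappa$ evaluates polynomials of degree less than $k$ at zero. Also $|\kappa|\le k^2$, and $\kappa$ has variation at most $Ck^3$, since it has $O(k)$ monotone pieces. Let $\nu$ be the unit mass at zero minus $a^{-1}\kappa(y/a)dy$, normalized to total variation one. Integration by parts and (2.5) give

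$$\Big\|\int\phi_j(\cdot+ay)\kappa(y)dy\Big\|_1\le\frac{Ck^3}{a\omega}\|\phi_j\|_1\le\frac12\|\phi_j\|_1 .$$

Thus $\|T\|_1\ge c\ell^{-2}\|\phi_j\|_1$, and (2.11) yields

$$\omega^{1-s}\|\phi_j\|_1\le C\ell^2R^*. \tag{2.16}$$

The left side dominates every term of $\Lambda_N(\phi)$ with this $j$.

Suppose next that $\omega\delta<\ell^4$, and consider a term with parameters $k,h$. If $k=0$ or $Nh^{2s+d}\ge1$, then $\beta_N\le n^{-1/2}$, and (2.4) and (2.15) apply. Otherwise $\omega h^s\le\ell^{-2}$. If in addition $k>\ell$, then $\alpha\le n^{-1/2}$, and the same two bounds apply.

We are left with $1\le k\le\ell$ and $Nh^{2s+d}<1$. Let $\Delta_aU(u)=(U(u+a)-U(u-a))/2$. We have $\|\Delta_aU-aU'\|_p\le a^2\|U''\|_p$. So (2.5) provides a constant $c_1$ such that

$$\|\Delta_aU\|_p\ge c_1a\omega\|U\|_p,\qquad U\in\mathcal T_j,$$

whenever $a\omega$ is sufficiently small. Take $a=h^s/c_1$. Then $\Delta_a^k$ is a bijection of $\mathcal T_j$, and its inverse has norm at most $(\omega h^s)^{-k}$ in both $L^1$ and $L^2$.

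The measure $\nu$ representing $\Delta_a^k$ has total variation one, is carried by $[-\ell a,\ell a]$, and annihilates polynomials of degree less than $k$. Apply (2.11) with the cell width $\tilde h=(\ell a/\lambda)^{1/s}$. For large $n$ we have $\tilde h\ge h$ and $n\tilde h^{2s+d}\le Nh^{2s+d}<1$. The corresponding $\alpha',\beta'$ therefore satisfy $\alpha\le(\omega h^s)^k\alpha'$ and $\beta_N\le(\omega h^s)^k\beta'$. By (2.1),

$$\omega\|\phi_j\|_{\alpha,\beta_N}\le\omega(\omega h^s)^k\|\phi_j\|_{\alpha',\beta'}\le C\omega\|\Delta_a^k\phi_j\|_{\alpha',\beta'}\le CR^*.$$

Altogether $\Lambda_N(\phi)\le C\ell^2R^*$, which proves the theorem. □

We now evaluate the formula. Say that $\phi$ has *type* $(b,\mu)$, where $0\le\mu\le1$ and $b+\mu>0$, if

$$\|\phi_j\|_p\asymp\omega^{-b-\mu/p}\qquad\text{as }j\to\infty,\quad p=1,2,\infty.$$

Here $b$ measures the order of the singularities and $\mu$ their sparsity. We need two examples, both with a nonzero $\zeta\in C_c^\infty(J)$.

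If $\zeta=1$ near $u_0$, the function $\zeta1_{(u_0,\infty)}$ has type $(0,1)$. Indeed, its derivative is a point mass plus a smooth function. Hence $\phi_j(u)=\Psi(\omega(u-u_0))+O(\omega^{-2})$ on $J$, with a nonzero Schwartz function $\Psi$.

The function

$$\zeta(u)\sum_{i\ge0}2^{-i}\cos(2\pi2^iu/|J|) \tag{2.17}$$

has type $(1,0)$. Indeed, the Fourier coefficients of $\zeta$ decay rapidly, so the $j$-th block differs uniformly by $o(2^{-j})$ from the term with $i=j$.

**THEOREM 2.3.** (i) *Under the assumptions of Section 1, let $\phi$ have type $(b,\mu)$. Then $R_n(\phi)$ equals $n^{-e}$ up to powers of $\log n$, where*

$$e=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{s(s-1+b+\mu)}{2s+d},\ \min_{m\ge1}e_m\Big\},\qquad e_m=\frac{m\,(b+\mu+m(s-1))}{2sm+(m-1)d+\mu},$$

*and $m$ ranges over the integers.*

(ii) *For $u_0\in J$, the minimax risk over $\mathcal F$ for the volume of $\{f>u_0\}$ equals $n^{-e}$ up to powers of $\log n$, with $e$ as in* (1.4).

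PROOF. (i) We always have $\|\phi_j\|_{\alpha,\beta}\le\min(\alpha\|\phi_j\|_1,\beta\|\phi_j\|_2)$. For large $j$, taking $v$ proportional to $\phi_j$ in (2.1) gives the reverse inequality up to a constant. Write $\omega=n^x$ and $h=n^{-y}$, so that $0\le x\le sy$. The corresponding term of $\Lambda_n(\phi)$ is at most $Cn^{-\Phi}$, and has this order for large $j$, where

$$\Phi=(b+\mu-1)x+\max(P,Q),$$

$$P=k(sy-x)+s\max(x,y),\qquad Q=\frac{1-\mu x}2+\frac k2(1-2x-dy).$$

We show that $\Phi\ge e$. Put $\bar x=\min\{s/(2s+d),\,1/(2s+\mu)\}$. Since $P\ge sx$, for $x\ge\bar x$ we have $\Phi\ge(s-1+b+\mu)\bar x\ge e$. For $k=0$, the minimum of $\Phi$ is attained at $x=0$ or $x=1/(2s+\mu)$, and equals $\min(1/2,e_1)$.

Let $k\ge1$, $m=k+1$ and $x\le\bar x$. As a function of $y$, $P$ increases and $Q$ decreases. So the minimum over $y$ is attained at the solution $y(x)$ of $P=Q$. At $y=1/(2s+d)$ we have $P\le Q$, and hence $sy(x)\ge s/(2s+d)\ge x$. The function $\Phi(x,y(x))$ is piecewise affine. Its only possible break is where $y(x)=x$, that is, at

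$$x_m=\frac{m}{2sm+(m-1)d+\mu},$$

and its value there is $e_m$. Its value at $\bar x$ is at least $e$, as shown above. Its value at zero is

$$\frac{m^2s}{2sm+(m-1)d}\ge\frac{4s}{4s+d}, \tag{2.18}$$

with equality for $m=2$. Thus $\Phi\ge e$.

Conversely, every exponent in the definition of $e$ occurs. A fixed large $j$ with $k=0$ or $k=1$ gives the first two. The choice $x=y=x_m$, $k=m-1$ gives $e_m$; rounding $\omega$ to a power of two costs only a constant. For the remaining exponent, let $\omega$ be the least power of two exceeding $n^{s/(2s+d)}$, take $h=\omega^{-1/s}$, and let $k\to\infty$. Since $e_m\to\infty$, it follows that $\Lambda_n(\phi)\asymp n^{-e}$. Now use (1.3).

(ii) For type $(0,1)$ we have $e_1=s/(2s+1)<1/2$ and $e_2=(4s-2)/(4s+d+1)<4s/(4s+d)$. Let $m\ge3$. If $s\le2$, then

$$e_m\ge\frac{3s-2}{2s+d}\ge\frac{s^2}{2s+d}.$$

If $s>2$, then $e_m-e_2$ has the sign of

$$2m(s-1)-\frac{d-1}{2s+d}\big(1+(m+2)(s-1)\big),$$

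which is positive. So the exponent for $\zeta1_{(u_0,\infty)}$ is (1.4).

The remaining function $(1-\zeta)1_{(u_0,\infty)}$ has bounded derivatives of every order. Expand it as in the proof of Theorem 2.1, with $w=1_{[-L,L]^d}$ and up to a fixed order large enough to make the remainder $O(1/n)$. Each linear term can be estimated with standard deviation $CN^{-1/2}$. Each integral of order $k+1\ge2$ is at most $Ch^{(k+1)s}$, and has an unbiased estimator with standard deviation at most $CN^{-1/2}(Nh^d)^{-k/2}$. Neither bound uses the gradient condition. By (2.18), the smaller of the two is at most $CN^{-4s/(4s+d)}$. Hence this part of the volume can be estimated with an error that is smaller than $n^{-e}$ by a power of $n$. The triangle inequality gives both bounds in (ii). □

Each of the three exponents in (1.4) can be the smallest. For $d=100$, take $s=30$, $s=10$ and $s=2$ respectively. Our last result determines when the terms with $k\ge1$, and with them the dimension, can be ignored for all $\phi$.

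**THEOREM 2.4.** *Under the assumptions of Section 1, let*

$$s_*=\max\Big\{1+\frac d4,\ \frac{1+\sqrt{1+2d}}2\Big\}.$$

*If $s\ge s_*$, then $\Lambda_n(\phi)=\Lambda_n^0(\phi)$ for every $\phi$, and $R_n(\phi)$ equals $\Lambda_n^0(\phi)$ up to powers of $\log n$. If $1<s<s_*$, there are a continuous $\phi$ and an $\epsilon>0$ such that $R_n(\phi)\ge n^\epsilon\Lambda_n^0(\phi)$ for all large $n$.*

PROOF. Let $s\ge s_*$. By (2.4), it is enough to show that $\beta_n>n^{-1/2}$ implies $\alpha\le n^{-1/2}$. The first inequality means that $k\ge1$ and $\sqrt n<\omega h^{-d/2}$. Since $\omega h^s\le1$, we get

$$\sqrt n\,\alpha\le\omega^2h^{s-d/2}\min(h,1/\omega)^s.$$

Over $1\le\omega\le h^{-s}$, the right side is largest at $\omega=1/h$ or at $\omega=h^{-s}$. Its values there are $h^{2s-2-d/2}$ and $h^{s^2-s-d/2}$, and both are at most one when $s\ge s_*$. Thus $\Lambda_n=\Lambda_n^0$. Multiplying $n$ by $a\ge1$ changes $\Lambda_n^0$ by a factor of at most $\sqrt a$, so (1.3) gives the statement about $R_n$.

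If $s<s_*$, take the function (2.17). By the proof of Theorem 2.3, $\Lambda_n^0(\phi)\asymp n^{-1/2}$. Its minimax exponent is at most $\min\{s^2/(2s+d),\,(4s-2)/(4s+d)\}$, which is less than $1/2$. □

## 3. Discussion

The results give a quantitative form to Grübel's remark. Consider a block of $\phi$ whose frequency exceeds $n^{s/(2s+d)}(\log n)^4$. By (2.7), its contribution to $\theta$ is at most of order $\omega^{1-s}\|\phi_j\|_1$. By (2.16), every estimator has a worst-case error of that size, up to a logarithmic factor. In this sense, details of $\phi$ that are finer than the accuracy with which $f$ can be estimated are indeed invisible. At regular levels, however, they are damped by the factor $\omega^{1-s}$. This is why discontinuous integrands can be handled, and it is the source of the exponent $s^2/(2s+d)$ in (1.4). At lower frequencies the risk depends on how the irregularities are spread over $J$, which is what the norm (2.1) records.

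We have not determined the exact powers of $\log n$. In particular, an exponent $1/2$ in Theorem 2.3 does not by itself establish $\sqrt n$-consistency or asymptotic normality. For general $\phi$ the logarithms also enter the sample size in (1.3), because $\Lambda_n(\phi)$ can change abruptly as $n^{s/(2s+d)}$ passes a frequency of $\phi$. They can be moved out of the sample size in the situations of Theorem 2.3 and of the first part of Theorem 2.4.

The estimator uses the values of $s$ and $L$, and we have not considered adaptation. The gradient condition is needed only at the levels in $J$, so $f$ may have modes and flat parts elsewhere. The case in which a singularity of $\phi$ may coincide with a critical value of $f$ is not covered.

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā Ser. A*, **50**, 381–393.

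Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Ann. Statist.*, **23**, 11–29.

Chen, X. and Gao, W. Y. (2025). Semiparametric learning of integral functionals on submanifolds, arXiv:2507.12673.

Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation, arXiv:1908.11070.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III, *Ann. Statist.*, **19**, 668–701.

Grübel, R. (1994). Estimation of density functionals, *Ann. Inst. Statist. Math.*, **46**, 67–75.

Han, Y., Jiao, J. and Mukherjee, R. (2020a). On estimation of $L_r$-norms in Gaussian white noise models, *Probab. Theory Related Fields*, **177**, 1243–1294.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020b). Optimal rates of entropy estimation over Lipschitz balls, *Ann. Statist.*, **48**, 3228–3250.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.*, **24**, 485–507.

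Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221–253.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach, *Ann. Statist.*, **23**, 855–881.

Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets, *Bernoulli*, **27**, 155–191.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS Collections, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates, *Electron. J. Stat.*, **3**, 1305–1321.

Tsybakov, A. B. (1997). On nonparametric estimation of density level sets, *Ann. Statist.*, **25**, 948–969.
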